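# Walk as Word: A Short Proof for Point Set Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Li and Zhang (2024) convert a graph into a point set without loss, and show that their Point Set Transformer (PST) counts paths of length up to 6 and cycles of length up to 7. Their counting proof imports explicit matrix formulas, the longest with about seventy terms, and assigns a depth to each term. We give a self-contained proof that needs no such formula and no list of graphs. We record the shape of a walk as a word and observe that each repeated interior letter costs one layer. The argument also lowers the depth: $k\le3$ layers count paths of length up to $2k$ and cycles of length up to $2k+1$. For completeness, we derive both conversion theorems from the classical Gram matrix lemma, using one coordinate channel instead of two.

## 1. Introduction

The theory of Wang et al. (2024), hereafter the *source*, has two central parts. The *conversion theorems* (its Theorems 3.1 and 3.3) say that graphs are isomorphic exactly when their point sets agree up to an orthogonal map. The *counting theorems* (its Theorems 5.4 and 5.5) say that a shallow PST counts short paths and cycles. The path statement is called the main theorem in its Appendix A.8. We prove both parts.

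Conversion is an instance of a textbook fact about Gram matrices. We shorten the source's derivation, but claim no improvement on the textbook argument. Our contribution is the counting proof, and its idea is as follows. By inclusion–exclusion, a path count is a combination of counts of walks with prescribed repetitions. A node that appears only once inside a walk is absorbed into a power of the adjacency matrix, which the coordinates already supply. Any other interior node occupies at least two positions. A walk of length 6 has five interior positions, so at most two nodes remain to be summed over, and PST sums over one per layer.

**Differences from earlier proofs.** Previous arguments in this range of lengths follow two routes.

- The first uses explicit formulas for the path matrices (Perepechko and Voropaev, 2012; Piquenot et al., 2024). This is the source's route. We never compute a coefficient, and two matrix expressions cover all terms with a remaining sum.
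- The second characterizes the homomorphism counts available to a model, then checks that the images of paths and cycles qualify (Arvind et al., 2020; Zhang et al., 2024; Gai et al., 2025). We need no characterization theorem, treewidth or ear decomposition.

In summary, counting the positions of a word replaces both the formulas and the structure theory, and it gives the depth directly.

## 2. Preliminary

A graph $\mathcal G=(V,A,X)$ is finite, simple and undirected, with adjacency matrix $A$, degree matrix $D$ and node features $X$. We write $\mathcal G\simeq\mathcal G'$ if a bijection of nodes preserves adjacency and features. Row $i$ of a matrix $Q$, viewed as a column vector, is $Q_i$. The symbols $\odot$, $\Vert$ and $J$ denote the entrywise product, concatenation and the all-ones matrix. The operator $\mathrm{diag}$ builds a diagonal matrix, and $\mathrm{diagonal}$ extracts a diagonal.

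The length of a walk is its number of steps. For $i\ne j$, let $P_\ell(i,j)$ be the number of paths of length $\ell$ from $i$ to $j$, that is, walks with no repeated node.

**Symmetric Rank Decomposition (SRD).** An SRD of a positive semi-definite matrix $L$ of rank $r$ is a matrix $Q\in\mathbb R^{n\times r}$ with $QQ^T=L$. The matrix $D+A$ has one, since $z^T(D+A)z=\sum_{\{i,j\}\in E}(z_i+z_j)^2\ge0$.

## 3. Graph as Point Set

Two point sets are *congruent* if their coordinates have the same dimension $r$ and become equal as multisets, features included, after one $R\in O(r)$ is applied to all coordinates of the first. Proofs are in Appendix A.

### 3.1 Symmetric Rank Decomposition for Coordinates

**Theorem 3.1.** *Let $Q,Q'$ be SRDs of $D+A$ and $D'+A'$. Then $\mathcal G\simeq\mathcal G'$ iff the point sets $\{\!\{(X_i,Q_i)\}\!\}$ and $\{\!\{(X'_i,Q'_i)\}\!\}$ are congruent.*

### 3.2 Parameterized Coordinates

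Let $\mathcal Z$ be a permutation-equivariant map from adjacency matrices to symmetric matrices. Write $\mathcal Z(A)=U\,\mathrm{diag}(\Lambda)U^T$, where $\Lambda\in\mathbb R^r$ lists the nonzero eigenvalues and $U$ has orthonormal columns. For a permutation-equivariant $f:\mathbb R^r\to\mathbb R^{r\times d}$, the parameterized SRD (PSRD) gives node $i$ the $d$ channels $\mathrm{diag}(f_c(\Lambda))U_i$.

**Theorem 3.2.** *Isomorphic graphs have congruent PSRD point sets. If $\mathcal Z$ is injective, then for every $d\ge1$ there is a continuous permutation-equivariant $f$ for which the converse holds.*

The source proves the converse for $d\ge2$.

## 4. Point Set Transformer

We use the multi-head residual layer of the source's Appendix A.8, a weakened PST for which its counting proof is written. Node $i$ carries scalars $s_i\in\mathbb R^d$ and vectors $v_i\in\mathbb R^{r\times d}$, initialized with its features and its PSRD coordinates. All matrices $W$ are weights.

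**Scalar-Vector Mixer.**
$$s_i'=\mathrm{MLP}_1\big(s_i\,\Vert\,\mathrm{diagonal}(W_1v_i^Tv_iW_2)\big),\qquad v_i'=v_i\,\mathrm{diag}(\mathrm{MLP}_2(s_i'))W_3+v_iW_4 .$$

**Attention Layer.** Each channel has its own attention score, or *head*:
$$Y_{ij}=\mathrm{MLP}_3\big((W_5s_i\odot W_6s_j)\,\Vert\,\mathrm{diagonal}(W_7v_i^Tv_jW_8)\big)\in\mathbb R^d,$$
$$s_i\leftarrow\mathrm{MLP}_4\Big(s_i'\,\Big\Vert\sum_jY_{ij}\odot s_j'\Big),\qquad v_i\leftarrow\Big(v_i'\,\Big\Vert\sum_jv_j'\,\mathrm{diag}(Y_{ij})\Big)W_9 .$$

Both components can copy a channel unchanged, and separate computations can run in disjoint channels. In particular, our constructions also work if attention reads the mixer's output instead of its input.

As in the source, the MLPs must be able to evaluate polynomials. We fix an arbitrary bound on the number of nodes and give the node features weight zero. Each MLP then receives finitely many relevant inputs, on which a sufficiently wide ReLU network computes any function exactly.

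## 5. Expressivity

We use the source's coordinates for counting: $\mathcal Z(A)=A$, with channels
$$U_i^{(m)}=\mathrm{diag}(\Lambda)^mU_i,\qquad 0\le m\le6,$$
repeated as often as needed. They satisfy
$$\langle U_i^{(0)},U_j^{(m)}\rangle=(A^m)_{ij}\qquad(1\le m\le6),\tag{1}$$
even when $A$ is singular.

**Theorem 5.1.** *For $1\le\ell\le6$ and every $k\ge\lceil\ell/2\rceil$, there is a $k$-layer PST with a head in its last layer that equals $P_\ell(i,j)$ for all $i\neq j$.*

**Theorem 5.2.** *For $2\le\ell\le6$ and every $k\ge\lceil\ell/2\rceil$, there is a $k$-layer PST whose output at each node $i$ contains the number of cycles of length $\ell+1$ through $i$. With one more layer, this number also appears as the $(i,i)$ entry of a head.*

The table compares the numbers of layers.

| Length | Paths 1, 2 | Paths 3, 4 | Paths 5, 6 | Cycles 3 | Cycles 4, 5 | Cycles 6, 7 |
|---|---|---|---|---|---|---|
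| Source, Theorems 5.4 and 5.5 | 1 | 2 | 4 | 1 | 3 | 5 |
| This paper | 1 | 2 | **3** | 1 | **2** | **3** |

The source's appendix states different bounds: $1,2,3,3,5$ layers for paths of lengths $2,\dots,6$, and $2,3,4,4,6$ layers for cycles of lengths $3,\dots,7$ read from the diagonal. Our theorems imply these too.

The condition $i\ne j$ is implicit in the source's formula $P_2=A^2$, and these coordinates force it. The two ends of a three-node path have equal coordinates, so with equal features no head separates the pair of ends from a diagonal pair.

## 6. Related Work

**Formulas for Paths and Cycles.** Reducing subgraph counts to homomorphism counts is classical (Lovász, 2012, Section 5.2). Alon et al. (1997) count cycles of length up to 7 in this way. Perepechko and Voropaev (2012) give the path formulas used by the source, and Piquenot et al. (2024) find more efficient ones. Voropaev (2011) organizes cycle formulas by the shapes of closed walks and discusses the bound $\lfloor k/2\rfloor$ on the number of summation indices for $k$-cycles, $k\ge8$. Our position count is of the same kind. We add the two expressions in Lemma A.3 and their realization with one layer per index.

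**Counting by Refinement and by GNNs.** Arvind et al. (2020) prove that 2-FWL determines the total numbers of paths and cycles on at most 7 nodes. They exclude $K_4$ by an Euler trail argument, then apply the description of treewidth 2 by excluded minors and the theorem of Dell et al. (2018). Our parity step resembles their argument. Zhang et al. (2024) obtain the counts for node pairs in Local 2-GNNs through nested ear decompositions. Gai et al. (2025) obtain graph-level counts for spectral invariant GNNs by enumerating homomorphic images. These results concern other models and do not state depth bounds for PST. The idea of multiplying matrices through aggregated coordinates, used in Lemma A.2, is the source's.

## 7. Conclusion

One layer of PST reads powers of $A$, and each further layer sums over one repeated node. Since a repeated node takes two positions of a walk, $\lceil\ell/2\rceil$ layers suffice for $\ell\le6$.

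## 8. Limitations

We do not show that these depths are optimal, or that training finds our weights. The abbreviated display in Section 4 of the source omits the residual connections and feeds $s_i$ rather than $s_i'$ to $\mathrm{MLP}_2$. Our bounds, like the source's counting proof, concern the layer in its appendix.

## A. Proof

### A.1 Proof of Theorems 3.1 and 3.2

The following fact is classical (Horn and Johnson, 2013, Chapter 7).

**Lemma A.1.** *Finite families $(z_t)$ and $(z_t')$ in $\mathbb R^r$ have the same Gram matrix iff $z_t'=Rz_t$ for all $t$ and some $R\in O(r)$.*

*Proof.* Equal Gram matrices give $\|\sum c_tz_t\|=\|\sum c_tz'_t\|$ for all coefficients. So $\sum c_tz_t\mapsto\sum c_tz'_t$ is a well-defined linear isometry between the spans. Extend it by any isometry between their orthogonal complements. The converse is immediate. ∎

Isomorphism and congruence both require a bijection of nodes that preserves features. Fix one and relabel so that it is the identity. If $A=A'$, the coordinate dimensions agree. By Lemma A.1, it remains to check that $A$ determines the Gram matrix of the coordinates and, for the converse statements, can be recovered from it.

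For SRD, the Gram matrix is $D+A$, and $A$ is its off-diagonal part. This proves Theorem 3.1.

For PSRD, let $E_\lambda$ be the eigenprojections of $\mathcal Z(A)$. By equivariance, $f_c(\Lambda)$ takes a single value $f_{c,\lambda}$ on the positions holding $\lambda$, whatever the order of $\Lambda$. The inner products between channels $c$ and $c'$ therefore form the matrix
$$\sum_{\lambda\ne0}f_{c,\lambda}f_{c',\lambda}E_\lambda,$$
which depends only on $A$. For the converse, take $f_c(\Lambda)=e^{\Lambda/2}$ entrywise. The matrix becomes $\sum_{\lambda\neq0}e^\lambda E_\lambda$. Replacing its nonzero eigenvalues by their logarithms recovers $\mathcal Z(A)$, and injectivity recovers $A$. ∎

### A.2 Proof of Theorems 5.1 and 5.2

Let $\mathcal Y_k$ be the set of matrix-valued functions of $A$ whose $(i,j)$ entry is, for some choice of weights, a fixed polynomial in the arguments of $\mathrm{MLP}_3$ at layer $k$. A head of layer $k$ can output any member of $\mathcal Y_k$.

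Call $J,A,A^2,\dots,A^6$ *plain*. A *loop weight* is a diagonal matrix of the form $\Delta_{ii}=\prod_t(A^{m_t})_{ii}$ with $1\le m_t\le 6$. The empty product gives $I$.

**Lemma A.2.** *Let $\Delta$ be a loop weight.*

1. *$\mathcal Y_k$ is contained in $\mathcal Y_{k+1}$ and is closed under linear combinations, $\odot$ and transposition.*
2. *Plain matrices lie in $\mathcal Y_1$, and $\Delta J\in\mathcal Y_2$.*
3. *If $M,M'\in\mathcal Y_k$ and one of them is plain, then $M\Delta M'\in\mathcal Y_{k+1}$.*

*Proof.* For part 1, copy channels forward, run computations side by side, and exchange the query and key weights, respectively.

By (1), plain matrices lie in $\mathcal Y_1$, and the first mixer can store $\Delta_{ii}$ and the constant $1$ as scalars at node $i$. The second layer then sees $\Delta_{ii}\cdot1=(\Delta J)_{ij}$. This proves part 2.

For part 3, we may assume by transposition that $M'$ is plain. In layer $k$, the mixer forms the scalar $\Delta_{tt}$ and the vector $\Delta_{tt}U_t^{(0)}$ at every node $t$. Aggregating them with the head $M$ gives node $i$
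$$\sigma_i=\sum_tM_{it}\Delta_{tt},\qquad z_i=\sum_tM_{it}\Delta_{tt}U_t^{(0)}.$$
Layer $k+1$ sees $\sigma_i\cdot1=(M\Delta J)_{ij}$ and, by (1), $\langle z_i,U_j^{(m)}\rangle=(M\Delta A^m)_{ij}$. ∎

A *word of length $\ell$* is a sequence of letters $w=w_0\cdots w_\ell$ in which consecutive letters differ and $a:=w_0$ differs from $b:=w_\ell$. Define
$$H_w(i,j)=\sum_\varphi\prod_{t=1}^{\ell}A_{\varphi(w_{t-1})\,\varphi(w_t)},$$
where $\varphi$ ranges over all maps from the letters of $w$ to $V$ with $\varphi(a)=i$ and $\varphi(b)=j$.

**Lemma A.3.** *If $w$ has length $\ell\le6$, then $H_w\in\mathcal Y_{\lceil\ell/2\rceil}$.*

*Proof.* For $\ell\le2$ no letter repeats, so $H_w=A^\ell\in\mathcal Y_1$. Assume $\ell\ge3$.

Call a letter *hidden* if it is repeated and is neither $a$ nor $b$. Each hidden letter takes at least two of the $\ell-1$ interior positions. Their number $h$ thus satisfies
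$$h+1\le\lceil\ell/2\rceil\le3 .$$

Cut $w$ into *segments* at every occurrence of $a$, $b$ or a hidden letter. A letter strictly inside a segment occurs nowhere else. Summing over such letters therefore replaces each segment of length $m$ by an entry of $A^m$.

For distinct letters $p,q$, let $B_{pq}\in\mathcal Y_1$ be the entrywise product of these powers over the segments joining $p$ and $q$ in either direction, with $B_{pq}=J$ if there are none. Let $\Delta_p$ be the loop weight contributed by the segments from $p$ to itself. Then
$$H_w=(\Delta_aJ)\odot(J\Delta_b)\odot B_{ab}\odot T,$$
where $T$ is the sum, over the values of the hidden letters, of the factors involving them. The first three factors lie in $\mathcal Y_2$, so it suffices to prove $T\in\mathcal Y_{h+1}$. If $h=0$, then $T=J$.

We first claim that *for distinct letters $p,x,q$, one of $B_{px}$ and $B_{xq}$ is plain.* Since $A\odot A=A$, a factor that is not plain involves at least two segments, one of length at least 2. If neither factor were plain, the at most six steps of $w$ would consist of exactly two segments joining $p,x$ and two joining $x,q$. Every letter would then be an end of an even number of segments. This is impossible for a walk from $a$ to $b\ne a$. By the claim and Lemma A.2,
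$$B_{px}\Delta_xB_{xq}\in\mathcal Y_2.\tag{2}$$

If $h=1$, with hidden letter $x$, then
$$T=B_{ax}\Delta_xB_{xb},$$
and (2) applies.

If $h=2$, then $a$ and $b$ cannot both be repeated, since four repeated letters need eight positions. Reversing $w$ transposes $H_w$, so assume that $a$ occurs once. Only one segment then touches $a$. Name the hidden letters $x,y$ so that this segment avoids $x$. Then $B_{ay}$ is plain, and summing first over $x$ gives
$$T=B_{ay}\,\Delta_y\,\big(B_{yb}\odot(B_{yx}\Delta_xB_{xb})\big).$$
The outer bracket lies in $\mathcal Y_2$ by (2). Hence $T\in\mathcal Y_3$ by Lemma A.2. ∎

**Proof of Theorem 5.1.** For $i\neq j$, summing over node sequences with $u_0=i$ and $u_\ell=j$ gives
$$P_\ell(i,j)=\sum_{u_1,\dots,u_{\ell-1}}\ \prod_{t=1}^\ell A_{u_{t-1}u_t}\prod_{0\le t<t'\le\ell}\big(1-\mathbf 1[u_t=u_{t'}]\big).$$
Expand the last product. Each term forces certain positions to be equal; give such positions the same letter. The term vanishes if two consecutive positions share a letter, because $A$ has zero diagonal. It also vanishes if the two ends do, because $i\ne j$. Every other term is $\pm H_w(i,j)$ for a word $w$ of length $\ell$, where neither the sign nor the word depends on the graph. By Lemmas A.2 and A.3, their sum $F_\ell$ lies in $\mathcal Y_k$ for every $k\ge\lceil\ell/2\rceil$, and it equals $P_\ell$ off the diagonal. ∎

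**Proof of Theorem 5.2.** For $\ell\ge2$, a cycle of length $\ell+1$ through $i$ corresponds to exactly two paths of length $\ell$ from $i$ to a neighbor of $i$, one for each direction. The number of such cycles is therefore the $i$-th row sum of
$$M=\tfrac12A\odot F_\ell\in\mathcal Y_k .$$
Layer $k$ outputs this sum by applying the head $M$ to the constant scalar channel. The same sum is the $(i,i)$ entry of $MJ$, which lies in $\mathcal Y_{k+1}$ by Lemma A.2. ∎
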